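# Relative entropy overshoots the decoding threshold of well-connected hyperbolic surface codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decoding transition of a CSS code can be probed by the coherent information or by the relative entropy between logical states, which is a domain-wall free energy on the Nishimori line. Niwa and Lee proved $p_{\rm th}^{\rm coh}\le p_{\rm th}^{\rm rel}$ and asked whether equality holds for hyperbolic codes. We prove that, under independent bit flips, the inequality is strict for every regular hyperbolic tiling and every well-connected family of surfaces. Well connected means that the spectral gap $g$, the injectivity radius $R$ and the number of qubits $n$ satisfy $g^{-1}\log n=e^{o(R)}$. Such families exist for every tiling, and the conclusion can fail without the assumption. In an explicit interval of error rates, no logical $Z$ operator can be read asymptotically better than by a coin toss, yet every pair of logical $Z$-basis states remains perfectly distinguishable. For the $\{5,5\}$ tiling this interval contains $[2.08\%,\,23.29\%]$. For the $\{m,m\}$ tilings it approaches $(0,1/2)$ as $m$ grows.

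## I. Introduction

A topological code protects its logical qubits as long as the error rate stays below a threshold. This threshold is traditionally found by mapping the code to a random statistical mechanical (SM) model and asking where the free energy of a domain wall stops diverging [1]. Studies of decohered mixed states identify this free energy with a relative entropy between logical states, and offer the coherent information as a second diagnostic [2, 3].

Niwa and Lee [4] computed both quantities for general Calderbank–Shor–Steane (CSS) codes and showed that their thresholds obey $p_{\rm th}^{\rm coh}\le p_{\rm th}^{\rm rel}$. They left open whether this bound is tight, and named hyperbolic codes as a test case.

Earlier work suggests that it is not. Kovalev and Pryadko [5] pointed out that decoding at finite rate could fail because domain walls are numerous, while each wall stays costly. They and Jiang *et al.* [6] bounded the wall tension averaged over all logical classes. That average is dominated by walls of weight proportional to $n$, so it does not control the lightest walls, whose weight is only logarithmic. Reference [6] also proves that the Ising model without disorder has two critical points on every hyperbolic tiling. With disorder, Placke and Breuckmann [7] found two well-separated transitions numerically. The rigorous upper bounds on the decoding threshold known to us come from the Shannon limit [5] or from erasures [8]. For the $\{m,m\}$ tiling they decay only as $1/m$, up to a logarithm.

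Here we prove the separation for every regular hyperbolic tiling, and for all pairs of logical basis states at once, assuming that the surfaces are well connected in the sense of Eq. (2). The bounds depend only on the growth rates of the tiling and its dual. For such $\{m,m\}$ codes they bound the threshold of every decoder by $(1+o(1))/(4m^2)$, while $p_{\rm th}^{\rm rel}\to1/2$.

Both bounds have classical ancestors. The bound on decoding has the form found by Decreusefond and Zémor for cycle codes of regular graphs [9], and its mechanism is that of an undetectable trail in a tree [10]. The bound on the relative entropy has the Kesten–Stigum form [11], and its proof averages over paths as in Refs. [12, 13]. The new ingredient is an ensemble of loops on a closed surface. Its loops are nearly disjoint, and each has odd overlap with one prescribed logical operator, however short that operator is.

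Section II recalls hyperbolic surface codes, and Sec. III defines the diagnostics. Section IV states the theorem, derives it from the loop ensemble and gives examples. Section V lists open questions. The ensemble is constructed in Appendix A.

## II. Background

The tiling $\{f,q\}$ consists of regular $f$-gons, with $q$ of them at each vertex. It is hyperbolic when $1/f+1/q<1/2$. Take a closed, connected, orientable surface with this tiling. Let $G$ be its $q$-regular graph and $G^*$ the $f$-regular dual graph, and identify their edges.

The surface code has a qubit on each of the $n$ edges, an $X$ stabilizer at each vertex and a $Z$ stabilizer on each face [14]. It encodes $k=(1-2/f-2/q)n+2$ qubits. We regard edge sets as vectors in $\mathbb F_2^n$ and write $H_x,H_z$ for the parity check matrices.

- A logical operator $Z_\zeta$ is given by a cycle $\zeta$ of $G$ that is not a cut of $G^*$.
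- A logical operator $X_\ell$ is given by a cycle $\ell$ of $G^*$ that is not a cut of $G$.

Here a cycle is any edge set with even degrees. A cut is the set $\delta U$ of edges leaving a vertex set $U$.

Let $B_j$ be the number of vertices within distance $j$ of a vertex of the infinite tiling. There are a *growth rate* $\lambda>1$ and a constant $C$ such that [15]

$$C^{-1}\lambda^j\le B_j\le C\lambda^j .\tag{1}$$

We write $\lambda_*$ for the growth rate of the dual tiling $\{q,f\}$. Appendix B gives a formula for both.

The *injectivity radius* $R$ is the largest integer such that all closed walks of length at most $2R$ in $G$ or $G^*$ are contractible. Balls of radius at most $R$ then have the same size as in the plane, and every logical operator has weight greater than $2R$. Let $g$ be the smaller of the spectral gaps of the graph Laplacians of $G$ and $G^*$. We call a family with fixed $\{f,q\}$ and $n\to\infty$ *well connected* if

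$$g^{-1}\log n=e^{o(R)} .\tag{2}$$

This forces $R\to\infty$. If $R\ge c\log n$, it only requires $g\ge n^{-o(1)}$, which is much weaker than being an expander. Appendix C verifies Eq. (2) for standard congruence surfaces of every hyperbolic tiling.

## III. Setup

Each qubit is flipped independently with probability $p\in(0,1/2)$, giving an error $E\in\mathbb F_2^n$. We set

$$\theta=1-2p,\qquad \theta_*=2\sqrt{p(1-p)} .$$

All logarithms are natural. We use three diagnostics.

**Coherent information.** Let $\mathbf b=H_zE$ be the syndrome and $\mathbf k$ the change in the logical $Z$ eigenvalues. By Ref. [4],

$$k\log2-I_c=H(\mathbf k\mid\mathbf b)\ge-\log P^{\rm suc},\tag{3}$$

where $P^{\rm suc}=\mathbb E\max_{\mathbf k}\Pr(\mathbf k\mid\mathbf b)$ is the success probability of maximum-likelihood (ML) decoding.

**Readability of one logical operator.** Define

$$A_\zeta=\mathbb E\,\Big|\,\mathbb E\big[(-1)^{\zeta\cdot E}\,\big|\,\mathbf b\big]\Big| .$$

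If a uniformly random logical basis state is stored, the best measurement recovers its $Z_\zeta$ eigenvalue with probability $(1+A_\zeta)/2$.

**Relative entropy.** Let $\rho$ be the decohered version of the code state on which every $Z_\zeta$ equals $+1$. Put

$$\rho_\ell=X_\ell\rho X_\ell,\qquad D_\ell=D(\rho\|\rho_\ell).$$

Every pair of distinct decohered logical basis states is unitarily equivalent to such a pair. The quantity $D_\ell$ is the disorder-averaged free energy of the domain wall $\ell$ in the random-bond Ising model on $G$, on the Nishimori line [4].

Each of the following thresholds is the supremum of the $p$ for which the stated limit holds, or zero if there is no such $p$:

$$\begin{aligned}
p_{\rm th}^{\rm coh}&:\ k\log2-I_c\to0, & p_{\rm th}^{\rm opt}&:\ P^{\rm suc}\to1,\\
p_{\rm th}^{\rm bit}&:\ \max_\zeta A_\zeta\to1, & p_{\rm th}^{\rm rel}&:\ \min_\ell D_\ell\to\infty .
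\end{aligned}$$

Taking the minimum over $\ell$ makes $p_{\rm th}^{\rm rel}$ as small as possible, so the separation below holds for any other choice of logical states too. Equation (3) and the bound $A_\zeta\ge2P^{\rm suc}-1$ give $p_{\rm th}^{\rm coh}\le p_{\rm th}^{\rm opt}\le p_{\rm th}^{\rm bit}$.

Independent phase flips add a nonnegative term to $k\log 2-I_c$ and leave $D_\ell$ unchanged [4]. Their own thresholds follow by exchanging $f$ and $q$. The separation therefore persists when both kinds of error are present.

## IV. Results

### A. Separation of the thresholds

**Theorem.** *Fix a hyperbolic tiling $\{f,q\}$, a well-connected family of its surface codes, and $p\in(0,1/2)$. The following hold as $n\to\infty$.*

*(i) If $\lambda_*\theta_*>1$, then $\max_\zeta A_\zeta\to0$, $P^{\rm suc}\to0$ and $k\log2-I_c\to\infty$.*

*(ii) If $\lambda\theta^2>1$, then $\min_\ell\frac12\|\rho-\rho_\ell\|_1\to1$ and $\min_\ell D_\ell\to\infty$.*

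*(iii) If $(f-1)\theta_*<1$, then $\max_\zeta A_\zeta\to1$.*

*(iv) If $(q-1)\theta^2<1$, then $\min_\ell D_\ell\to0$.*

*Moreover,*

$$p_{\rm th}^{\rm coh}\le p_{\rm th}^{\rm opt}\le p_{\rm th}^{\rm bit}\le\frac{1-\sqrt{1-\lambda_*^{-2}}}{2}\;<\;\frac{1-\lambda^{-1/2}}{2}\le p_{\rm th}^{\rm rel}.\tag{4}$$

The strict inequality in Eq. (4) is equivalent to $\lambda^{-1}+\lambda_*^{-2}<1$, which Appendix B proves for all hyperbolic tilings. The bounds on either side of it follow from (i) and (ii). Parts (iii) and (iv) limit how far (i) and (ii) can be improved.

### B. An ensemble of loops

For a closed walk $W$, let $\Sigma_W$ be the set of edges it uses. Let $\gamma_W\subseteq\Sigma_W$ be the cycle formed by the edges it uses an odd number of times.

**Lemma.** *Consider a well-connected family. Give the edges independent weights $\omega_e$ with a fixed common law, supported on finitely many positive numbers, such that $\mathbb E\log\omega_e<\log\lambda$. Fix $\epsilon>0$. For all large $n$, and every edge set $\ell$ at Hamming distance at least $R$ from all cuts of $G$, there is a distribution $\pi$ on closed walks of $G$ with the following properties.*

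1. *Every $W$ in its support has $\ell\cdot\gamma_W=1$.*
2. *If $W\sim\pi$ is independent of $\omega$, then with probability at least $1-\epsilon$,*

$$F(W,\omega):=\sum_{W'}\pi(W')\prod_{e\in\Sigma_W\cap\Sigma_{W'}}\omega_e\le1+\epsilon .\tag{5}$$

*The same holds for $G^*$, with $\lambda_*$ in place of $\lambda$.*

The proof is in Appendix A. We use loops in $G^*$ as errors that the syndrome cannot detect, and loops in $G$ as observables that detect a domain wall.

### C. Loss of every logical operator

We prove (i). Fix a logical $Z_\zeta$. Adding a cut of $G^*$ to $\zeta$ gives an equivalent logical operator, so $\zeta$ is at distance greater than $2R$ from all such cuts. Define

$$\omega_e=\frac1{2p}\ \text{ if }E_e=1,\qquad \omega_e=\frac1{2(1-p)}\ \text{ if }E_e=0 .$$

If $E_e$ is a uniform bit, the mean of $\log\omega_e$ is $-\log\theta_*$, which is less than $\log\lambda_*$. Apply the Lemma to $G^*$ and $\zeta$ with this law for the weights.

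Now consider a modified noise model. Draw $W\sim\pi$, choose $E$ uniformly on $\Sigma_W$, and flip each remaining qubit with probability $p$. Given $W$, the map $E\mapsto E+\gamma_W$ preserves the law of $E$ and the syndrome, and it reverses $\zeta\cdot E$. In the modified model, $\zeta\cdot E$ is therefore a uniform bit independent of the syndrome.

It remains to show that the two noise models are close. Expectations below refer to the true model. The density of the modified model with respect to the true one is

$$\mathcal L=\sum_W\pi(W)\mathcal L_W,\qquad \mathcal L_W=\prod_{e\in\Sigma_W}\omega_e .$$

Let $\mathcal G_W$ be the event in Eq. (5), which depends only on the restriction of $E$ to $\Sigma_W$. Put

$$\mathcal L'=\sum_W\pi(W)\mathcal L_W\mathbf 1_{\mathcal G_W}\le\mathcal L .$$

The factor $\mathcal L_W$ makes the bits on $\Sigma_W$ uniform, so the Lemma gives $\mathbb E\mathcal L'\ge1-\epsilon$. In the true model each $\omega_e$ has mean one. Averaging $\mathcal L$ over the bits outside $\Sigma_W$ therefore gives $F(W,\omega)$, and

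$$\mathbb E\mathcal L'^2\le\mathbb E[\mathcal L'\mathcal L]=\sum_W\pi(W)\,\mathbb E\big[\mathcal L_W\mathbf 1_{\mathcal G_W}F(W,\omega)\big]\le1+\epsilon .$$

Thus $\mathbb E(\mathcal L'-1)^2\le3\epsilon$ and $\mathbb E|\mathcal L-1|\le\epsilon+\sqrt{3\epsilon}$.

The readability $A_\zeta$ is the maximum of $\mathbb E[h(\mathbf b)(-1)^{\zeta\cdot E}]$ over functions with $|h|\le1$. Each such expectation vanishes in the modified model. Hence $A_\zeta\le\epsilon+\sqrt{3\epsilon}$ for all $\zeta$ once $n$ is large.

Finally, the Fourier expansion of $\Pr(\mathbf k\mid\mathbf b)$ over $\mathbb F_2^k$ gives

$$P^{\rm suc}\le2^{-k}+\max_\zeta A_\zeta\to0 .$$

Equation (3) completes the proof of (i).

### D. Survival of every domain wall

We prove (ii). Fix a logical $X_\ell$ and apply the Lemma to $G$ with the constant weights $\omega_e=\theta^{-2}<\lambda$. Let $\pi'$ be $\pi$ conditioned on Eq. (5), and define the observable

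$$O=\sum_W\pi'(W)\,\theta^{-|\gamma_W|}Z_{\gamma_W}.$$

For every cycle $\gamma$ of $G$,

$$\operatorname{tr}\rho Z_\gamma=\theta^{|\gamma|},\qquad \operatorname{tr}\rho_\ell Z_\gamma=(-1)^{\ell\cdot\gamma}\theta^{|\gamma|}.$$

Hence $O$ has mean $+1$ in $\rho$ and mean $-1$ in $\rho_\ell$. In both states its second moment is

$$\sum_{W,W'}\pi'(W)\pi'(W')\,\theta^{-2|\gamma_W\cap\gamma_{W'}|}\le\frac{1+\epsilon}{1-\epsilon}.$$

By Chebyshev's inequality, the sign of $O$ identifies either state with error probability at most $2\epsilon/(1-\epsilon)$. This holds for all $\ell$ once $n$ is large, and $\epsilon$ is arbitrary. The trace distance therefore tends to one uniformly in $\ell$. Data processing then gives $\min_\ell D_\ell\to\infty$.

### E. Bounds in the opposite direction

Parts (iii) and (iv) apply standard arguments to short logical operators. Both graphs have diameter $e^{o(R)}$, as noted after Eq. (A3). The fundamental cycles of a breadth-first tree span all cycles, so at least one of them is a logical operator. We can therefore choose $\zeta$ and $\ell$ of weight $e^{o(R)}$.

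For (iii), we follow Ref. [1]. Let $\hat E$ be a lightest error with the observed syndrome. Then $E+\hat E$ splits into edge-disjoint simple cycles of $G^*$, each having at least half of its edges in $E$. If $\zeta\cdot\hat E\ne\zeta\cdot E$, one of these cycles has odd overlap with $\zeta$, and hence length $j>2R$. At most $|\zeta|(f-1)^j$ simple cycles of length $j$ meet $\zeta$. Each has at least half of its edges in $E$ with probability at most $\theta_*^j$. Thus

$$\frac{1-A_\zeta}{2}\le|\zeta|\sum_{j>2R}\big[(f-1)\theta_*\big]^j\to0 .$$

For (iv), let $c$ be a uniform bit and $U$ a uniform subset of the vertices of $G$. Let $P_c$ be the law of $Y=c\ell+\delta U+E$ given $c$. The states $\rho$ and $\rho_\ell$ commute, and their eigenvalues are the probabilities of the classes of $E$ and $\ell+E$ modulo cuts. Consequently $D_\ell=D(P_0\|P_1)$ and $\|\rho-\rho_\ell\|_1=\|P_0-P_1\|_1$.

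We use the following comparison [16]. Replacing independent bit flips of rate $p$ by independent erasures of rate $1-\theta^2$ cannot decrease the mutual information between the output and any variable correlated with the input.

After erasures, the output is independent of $c$ unless the unerased edges contain a simple cycle with odd overlap with $\ell$. Indeed, if they contain none, $\ell$ agrees with a cut on those edges. Together with Pinsker's inequality, this gives

$$\tfrac18\|P_0-P_1\|_1^2\le I(c;Y)\le|\ell|\sum_{j>2R}\big[(q-1)\theta^2\big]^j=e^{-\Omega(R)} .$$

Since $|\log(P_0/P_1)|\le|\ell|\log\frac{1-p}p$, we also have

$$D_\ell\le\sum(P_0-P_1)\log\frac{P_0}{P_1}\le\|\rho-\rho_\ell\|_1\,|\ell|\log\frac{1-p}{p}.\tag{6}$$

The right side tends to zero. This proves (iv) and completes the proof of the Theorem.

### F. Examples

Table I evaluates the four bounds for several tilings.

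**Table I.** Intervals containing the bit-flip thresholds of every well-connected family. Endpoints are in percent and rounded outward. The upper endpoint for $p_{\rm th}^{\rm bit}$ also bounds $p_{\rm th}^{\rm coh}$ and the threshold of every decoder.

| $\{f,q\}$ | $\lambda$ | $\lambda_*$ | $p_{\rm th}^{\rm bit}$ | $p_{\rm th}^{\rm rel}$ |
|---|---|---|---|---|
| $\{7,3\}$ | 1.556 | 2.618 | [0.69, 3.80] | [9.91, 14.65] |
| $\{3,7\}$ | 2.618 | 1.556 | [6.69, 11.70] | [19.09, 29.59] |
| $\{5,4\}$ | 2.297 | 2.618 | [1.58, 3.80] | [17.00, 21.14] |
| $\{4,5\}$ | 2.618 | 2.297 | [2.85, 4.99] | [19.09, 25] |
| $\{5,5\}$ | 3.506 | 3.506 | [1.58, 2.08] | [23.29, 25] |
| $\{8,8\}$ | 6.980 | 6.980 | [0.512, 0.516] | [31.07, 31.11] |

The lower endpoints for $p_{\rm th}^{\rm bit}$ are not claimed for $p_{\rm th}^{\rm coh}$. The ML threshold is, however, positive whenever $R\ge c\log n$ [17].

#### 1. Example: the $\{5,5\}$ code

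Here the domain-wall criterion overestimates the decoding threshold by a factor of more than eleven. The simulations of Ref. [7] place the ML threshold near $2.3\%$. Part (i) shows that its asymptotic value for a well-connected family is below $2.08\%$.

With $h_2$ the binary entropy in bits, we also obtain

$$h_2(p_{\rm th}^{\rm opt})+h_2(p_{\rm th}^{\rm rel})<0.96 .$$

These two thresholds thus violate the duality relation $h_2(p)+h_2(p^*)=1$ of Ref. [18], consistent with the deviation seen in Ref. [7].

#### 2. Example: the $\{m,m\}$ codes

For $m\ge6$ we have $\lambda=\lambda_*>m-2$ (Appendix B). The Theorem then determines two thresholds to leading order as $m\to\infty$:

$$p_{\rm th}^{\rm coh}\le p_{\rm th}^{\rm bit}=\frac{1+o(1)}{4m^2},\qquad p_{\rm th}^{\rm rel}=\frac12-\frac{1+o(1)}{2\sqrt m}.$$

The difference $p_{\rm th}^{\rm rel}-p_{\rm th}^{\rm coh}$ comes arbitrarily close to $1/2$, its largest possible value.

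#### 3. Example: poorly connected surfaces

Condition (2) cannot be replaced by $R\to\infty$. Start from any family with $R\to\infty$. Cut each surface along a simple nonseparating cycle $\ell$ of $G^*$, and glue $\lceil e^{|\ell|^2}\rceil$ copies into a ring. This does not decrease $R$. The copies of $\ell$ are disjoint representatives of one logical operator.

The noise can be realized by replacing each error bit with a uniform bit with probability $2p$, and leaving it zero otherwise. If this randomizes an entire copy of $\ell$, the two logical states become identical. Hence

$$\|\rho-\rho_\ell\|_1\le2\exp\!\big[-(2p)^{|\ell|}e^{|\ell|^2}\big].$$

By Eq. (6), $D_\ell\to0$ for every $p>0$. For this family, $p_{\rm th}^{\rm coh}=p_{\rm th}^{\rm rel}=0$.

## V. Conclusion

For well-connected hyperbolic surface codes, the bound $p_{\rm th}^{\rm coh}\le p_{\rm th}^{\rm rel}$ of Ref. [4] is never tight. There is an interval of error rates in which every domain wall has diverging free energy, although no logical $Z$ operator can be read. Testing even the lightest domain wall does not certify that such a code can be decoded.

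Several questions remain. We have shown that $D_\ell$ and $k\log2-I_c$ diverge in this interval, but not that they grow linearly in the wall length and in $n$, respectively. We have not related the thresholds to singularities of the free energy density. The proof also uses that each qubit lies in two checks of each type, so general expander-based qLDPC codes require a different argument.

## Appendix A: Details of the loop ensemble

We prove the Lemma for $G$; the proof for $G^*$ is identical. It suffices to treat an arbitrary sequence of admissible sets $\ell$, one for each $n$. Let $V$ be the number of vertices and $d(x,y)$ the graph distance. Constants $C$ depend only on the tiling and on the law of $\omega_e$.

As $s\to0$, $(\mathbb E\,\omega_e^s)^{1/s}$ tends to $\exp(\mathbb E\log\omega_e)$. We can therefore fix $s\in(0,1)$ and $\alpha\in(1,\lambda)$ with $\mathbb E\,\omega_e^s\le\alpha^s$.

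### 1. A walk with geodesic steps

Give the $i$th edge length $1+2^{-i}$. Any two vertices are then joined by a unique shortest path $[x,y]$, which is also a graph geodesic. Subpaths of such paths are again of this form. By uniqueness, two of them intersect in a single subpath or not at all.

A *step* from $x$ is the path $\Gamma=[x,y]$, with $y$ uniform in the ball of radius $R$ about $x$. We write $\Pr_x$ for its law. Its transition matrix

$$K(x,y)=\mathbf 1[d(x,y)\le R]/B_R$$

is symmetric and stochastic.

If $\Gamma$ passes through $z$, then $d(z,y)\le R-d(x,z)$. Equation (1) gives

$$\Pr\nolimits_x(z\in\Gamma)\le C\lambda^{-d(x,z)}.\tag{A1}$$

For $d(z,z')=j$, including $j=0$, counting both endpoints gives

$$\sum_x\Pr\nolimits_x(z,z'\in\Gamma)\le\frac2{B_R}\sum_{i=0}^{R-j}B_iB_{R-j-i}\le CR\lambda^{-j}.\tag{A2}$$

Next we bound the spectrum of $K$. Let $Kh=\mu h$, where $h$ is a unit vector orthogonal to the constants. Define

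$$v_x=\sum_zK(x,z)\big(h(z)-\mu h(x)\big)^2,\qquad\text{so that}\qquad\sum_xv_x=1-\mu^2 .$$

The balls about adjacent vertices $x,y$ share at least $B_{R-1}\ge B_R/(q+1)$ vertices. Averaging over the shared vertices gives

$$\mu^2\big(h(x)-h(y)\big)^2\le2(q+1)(v_x+v_y).$$

Summing over edges yields $\mu^2g\le2q(q+1)(1-\mu^2)$. Since $g\le2q$, it follows that $|\mu|\le1-\kappa$, where $\kappa=g/[8q(q+1)]$.

Let $t$ be the least even integer with $t\ge2\kappa^{-1}\log V$, and let $T=t\lceil7\log V\rceil$. By Eq. (2), both $\kappa^{-1}$ and $T$ are $e^{o(R)}$. Moreover,

$$|K^j(x,y)-V^{-1}|\le V^{-2}\qquad(j\ge t).\tag{A3}$$

In particular, the diameter is at most $tR=e^{o(R)}$.

For an edge $e=uv$, the *loop rooted at $e$* is the $T$-step walk from $u$, conditioned to end at $v$ and then closed by $e$. We call its steps $\Gamma_1,\dots,\Gamma_T$.

### 2. Roots that give odd loops

Consider the symmetric signed matrix

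$$K_\ell(x,y)=(-1)^{\ell\cdot[x,y]}K(x,y).$$

It satisfies $\operatorname{tr}K_\ell^t\le\operatorname{tr}K^t\le3/2$. Let $\mu_1$ be an eigenvalue of largest modulus, with real unit eigenvector $\psi$. Since $t$ is even, all remaining eigenvalues obey $\mu^t\le3/4$, and hence $\mu^T\le V^{-2}$. Therefore

$$\big|K_\ell^T(u,v)-\mu_1^T\psi(u)\psi(v)\big|\le V^{-2},\qquad \mu_1^T\ge0 .$$

Put $\ell'=\ell+\delta\{x:\psi(x)<0\}$. By hypothesis, $|\ell'|\ge R$. Every edge $e=uv$ of $\ell'$ satisfies $(-1)^{\ell_e}\psi(u)\psi(v)\le0$. For the loop $W$ rooted at such an edge,

$$\mathbb E(-1)^{\ell\cdot\gamma_W}=\frac{(-1)^{\ell_e}K_\ell^T(u,v)}{K^T(u,v)}\le\frac1{V-1}.$$

Thus $\ell\cdot\gamma_W=1$ with probability at least $1/2-o(1)$.

### 3. Definition of the ensemble

Call a rooted loop *clean* if any two steps that are not cyclically consecutive are vertex-disjoint. We show that most loops are clean.

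Omit a block of $t$ consecutive steps. By Eq. (A3), the remaining steps have density at most 2 with respect to two independent unconditioned walks from $u$ and $v$. For large $n$ we have $T\ge3t+2$, so the block can be chosen to avoid any two specified steps.

In an unconditioned walk, condition on the first $j-2$ steps, where $j\ge2$. Step $j$ then starts at any given vertex with probability at most $1/B_R$. By Eq. (A2), it visits a given vertex with probability at most $CR\lambda^{-R}$. For the rooted loop this gives

$$\Pr(z\in\Gamma_j)\le CR\lambda^{-R}\qquad(2\le j\le T-1).\tag{A4}$$

The same argument shows that two steps that are not cyclically consecutive meet with probability at most $CR^2\lambda^{-R}$. There are only $T^2=e^{o(R)}$ pairs, so the loop is clean with probability $1-o(1)$.

Fix an integer $N$, to be chosen at the end. Since $|\ell'|\to\infty$ and the degree is bounded, we can select edges $e_i=u_iv_i\in\ell'$, $1\le i\le N$, whose mutual distances tend to infinity.

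To sample from $\pi$, choose $i$ uniformly. Then draw the loop rooted at $e_i$, conditioned to be clean and to satisfy $\ell\cdot\gamma_W=1$. For large $n$ the conditioning event has probability at least $1/4$. Property 1 holds by construction.

### 4. Overlap weights of single steps

Fix $W$. Let $\mathcal V$ be the set of vertices it visits, so that $|\mathcal V|\le m:=TR+1$. For an edge set $J$, write

$$\omega(J)=\prod_{e\in J\cap\Sigma_W}\omega_e .$$

Let $\mathcal J$ be the family of edge sets $[z_1,z_2]\cup[z_3,z_4]$ with all $z_i\in\mathcal V$, $z_1\ne z_2$ and $z_3\ne z_4$. The two paths may coincide, and $|\mathcal J|\le m^4$. For a step $\Gamma$, define

$$w(\Gamma)=\max\big(\{1\}\cup\{\omega(J):J\in\mathcal J,\ J\subseteq\Gamma\}\big).$$

If $J$ is any union of at most two subpaths of $\Gamma$, then $\omega(J)\le w(\Gamma)$. To see this, trim each subpath to its first and last edge in $\Sigma_W$, discarding it if it has no such edge.

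Now let $W'$ be a clean loop rooted at $e_j$, with steps $\Gamma'_i$. Remove from each step the edges used by earlier steps. The preceding step removes an initial segment. For the last step, the first step removes at most one further subpath. What remains of each step is thus a union of at most two subpaths. These remainders, possibly together with $e_j$, partition $\Sigma_{W'}$. Hence

$$\omega(\Sigma_{W'})\le\nu_j\prod_{i=1}^Tw(\Gamma_i'),\qquad \nu_j=\max\{1,\omega(\{e_j\})\}\le C.\tag{A5}$$

Introduce the symmetric transfer matrix $M(x,y)=K(x,y)\,w([x,y])$. Its row sums $a(x)$ satisfy

$$0\le a(x)-1\le\sum_{J\in\mathcal J}\omega(J)\Pr\nolimits_x(J\subseteq\Gamma).\tag{A6}$$

We have $\mathbb E_\omega\,\omega(J)^s\le\alpha^{s|J|}$. Put $L=(Rm^4)^{1/s}=e^{o(R)}$. By Markov's inequality and a union bound, with probability at least $1-1/R$,

$$\omega(J)\le L\alpha^{|J|}\quad\text{for all }J\in\mathcal J.\tag{A7}$$

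Assume Eq. (A7). An edge set $J$ contained in a geodesic has two vertices at distance at least $|J|$. Equations (1), (A2) and (A6) therefore give

$$\begin{aligned}
\eta&:=\max_{x,y}M(x,y)\le CL(\alpha/\lambda)^R=e^{-\Omega(R)},\\
\Lambda&:=\sum_x\big(a(x)-1\big)\le CRLm^4=e^{o(R)} .
\end{aligned}\tag{A8}$$

### 5. Only the ends of the loop contribute

We continue to assume Eq. (A7), and show that

$$\frac{M^T(u,v)}{K^T(u,v)}\le(1+o(1))\,a(u)a(v),\tag{A9}$$

uniformly in $u$, $v$, $W$ and $\omega$.

The matrix $Q=M-K$ has nonnegative entries that are at most $\eta$ and sum to $\Lambda$. Hence $\|Q\|\le\sqrt{\eta\Lambda}=e^{-\Omega(R)}$, which is below $\kappa/2$ for large $n$.

The top eigenvalue $\mu$ of $M$ lies in $[1,1+\|Q\|]$, so $\mu^T=1+o(1)$. By Weyl's inequality, all other eigenvalues have modulus at most $1-\kappa/2$. Let $\varphi\ge0$ be the top unit eigenvector. Since $T\ge2t$,

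$$M^T(u,v)\le\mu^T\varphi(u)\varphi(v)+V^{-2}.$$

Write $\varphi=c\mathbf 1+\chi$, with $\chi\perp\mathbf 1$ and $0\le c\le V^{-1/2}$. Project the identity $(\mu-K)\varphi=Q\varphi$ orthogonally to $\mathbf 1$. This gives

$$\kappa\|\chi\|\le c\Lambda+\tfrac\kappa2\|\chi\|,\qquad\text{so}\qquad\|\chi\|\le2c\Lambda/\kappa .$$

By the Cauchy–Schwarz inequality and $a(u)\ge1$,

$$\varphi(u)\le(M\varphi)(u)\le c\,a(u)+\sqrt{\eta\,a(u)}\,\|\chi\|\le\frac{a(u)}{\sqrt V}\Big(1+\frac{2\sqrt\eta\,\Lambda}{\kappa}\Big).$$

The last factor is $1+o(1)$ by Eq. (A8). Together with Eq. (A3), this proves Eq. (A9).

For the loop rooted at $uv$, before conditioning, the left side of Eq. (A9) is the mean of $\prod_iw(\Gamma_i')$. The right side of Eq. (A5) is always at least one. Conditioning therefore increases the mean of its excess over one by at most a factor of 4. We obtain

$$F(W,\omega)\le1+\frac4N\sum_{j=1}^N\Big[(1+o(1))\,\nu_j\,a(u_j)\,a(v_j)-1\Big].\tag{A10}$$

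### 6. Estimates at the roots

We now bound the row sums without conditioning on Eq. (A7). Suppose that $J=[z_1,z_2]\cup[z_3,z_4]$ lies on a step from $x$, and let $b=\max_id(x,z_i)$. Then $|J|\le b$, and Eq. (A1) gives $\Pr_x(J\subseteq\Gamma)\le C\lambda^{-b}$.

Put $\xi=(\alpha/\lambda)^{s/4}<1$, so that $(\alpha/\lambda)^{sb}\le\prod_i\xi^{d(x,z_i)}$. Raising Eq. (A6) to the power $s$ and using subadditivity gives

$$\mathbb E_\omega\big(a(x)-1\big)^s\le C\,S(x)^4,\qquad S(x)=\sum_{z\in\mathcal V}\xi^{d(x,z)} .\tag{A11}$$

Let $W$ be the loop rooted at $e_i$, and let $x$ be an endpoint of any of the $N$ roots. We bound $S(x)$ in two parts.

- **Middle steps.** By Eq. (A4), the steps $\Gamma_2,\dots,\Gamma_{T-1}$ avoid the ball of radius $R/2$ about $x$, except with probability $CTR\lambda^{-R/2}=o(1)$. When they avoid it, they contribute at most $m\xi^{R/2}=o(1)$.
- **End steps.** A geodesic has at most $2j+1$ vertices within distance $j$ of $x$. An end step at distance $D$ from $x$ therefore contributes at most $\sum_{j\ge D}(2j+1)\xi^j$. If $x$ belongs to a root other than $e_i$, then $D\to\infty$ in probability, by Eq. (A1) and the density bound in part 3.

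Thus $S(x)\le C$ with probability $1-o(1)$, where $C$ does not depend on $N$. At roots other than $e_i$, $S(x)\to0$ in probability. Conditioning on an event of probability at least $1/4$ preserves both statements.

Consider the terms of Eq. (A10). For $j\ne i$, Eq. (A11) shows that $a(u_j)$ and $a(v_j)$ tend to one in probability. Also, $S(u_j)<1$ implies $u_j\notin\mathcal V$, and hence $\nu_j=1$. These terms therefore tend to zero in probability.

For $j=i$, apply Markov's inequality to Eq. (A11). There is a number $A=A(\epsilon)$, independent of $N$, such that this term is at most $A$ with probability at least $1-\epsilon/2$ for large $n$.

Choose $N\ge8A/\epsilon$. Since Eq. (A7) fails with probability $o(1)$, we conclude that $F(W,\omega)\le1+\epsilon$ with probability at least $1-\epsilon$ for large $n$. This proves the Lemma. ∎

## Appendix B: Growth rates

The growth series of the $\{f,q\}$ tiling was computed by Floyd and Plotnick [15]. It is a ratio of polynomials. The numerator has positive coefficients, and the denominator is

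$$\Phi_{f,q}(x)=\begin{cases}1-(q-2)\sum_{i=1}^{w-1}x^i+x^w,&f=2w,\\[4pt] 1-(q-2)\sum_{i=1}^{2w-1}x^i+2x^w+x^{2w},&f=2w+1.\end{cases}$$

Thus $1/\lambda$ is the smallest positive zero of $\Phi_{f,q}$. Since $\Phi_{f,q}(0)=1$, any $x>0$ with $\Phi_{f,q}(x)<0$ gives $\lambda>1/x$.

For $0<x<1$, the value $\Phi_{f,q}(x)$ decreases under $q\to q+1$ and under $f\to f+2$. Every hyperbolic tiling with $q=3$ is reached in this way from $\{7,3\}$ or $\{8,3\}$, and

$$\Phi_{7,3}(\tfrac23)=-\tfrac{41}{729},\qquad\Phi_{8,3}(\tfrac23)=-\tfrac{17}{81}.$$

Every hyperbolic tiling with $q\ge4$ is reached from $\{3,7\}$, $\{4,5\}$, $\{5,4\}$ or $\{6,4\}$. Their polynomials at $x=\frac12$ equal $-\frac14$, $-\frac14$, $-\frac3{16}$ and $-\frac38$, respectively.

Hence $\lambda>3/2$ always, and $\lambda>2$ if $q\ge4$. At least one of $f$ and $q$ exceeds 3, so

$$\frac1\lambda+\frac1{\lambda_*^2}<\max\Big\{\frac23+\frac14,\ \frac12+\frac49\Big\}=\frac{17}{18}<1 .$$

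For $f=q=m\ge6$, the first two terms of $\Phi_{m,m}$ cancel at $x=1/(m-2)$, and the remaining terms have a negative sum. This gives $\lambda>m-2$.

## Appendix C: Well-connected families for every tiling

We use the standard congruence construction [19]. The rotation group of the tiling is the triangle group with orders $(f,q,2)$. An irreducible pair in $\mathrm{SL}_2(\mathbb C)$ is determined up to conjugacy by its two traces and the trace of its product. The group is therefore conjugate in $\mathrm{PSL}_2(\mathbb C)$ to the one generated by

$$\begin{pmatrix}2\cos\frac\pi f&-1\\1&0\end{pmatrix},\qquad\begin{pmatrix}0&i\\ i&2\cos\frac\pi q\end{pmatrix}.$$

The entries are algebraic integers in a fixed number field. Infinitely many primes $r$ split completely in that field. Reduction modulo a prime ideal above such an $r$ maps the group to $\mathrm{PSL}_2(\mathbb F_r)$.

Suppose that a word of length $j$ represents a matrix $A\ne\pm I$ that reduces to $\pm I$. A nonzero entry of $A\mp I$ has a norm that is divisible by $r$ and has absolute value at most $C^j$. Hence $j\ge c\log r$.

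The triangle group has finitely many conjugacy classes of torsion elements, so the kernel is torsion-free for large $r$. It defines a closed tiled surface on which both $G$ and $G^*$ are vertex-transitive. Word length and graph distance are comparable up to constants, so $R\ge c'\log r$. Also $n\le r^3$, and hence $R\ge c''\log n$.

By Dickson's classification, a proper subgroup of $\mathrm{PSL}_2(\mathbb F_r)$ is metabelian or has order at most 60. The triangle group is infinite and not metabelian, and the reduction is injective on ever larger balls. The reduction is therefore surjective for large $r$.

Helfgott's theorem [20] bounds the diameter of every connected Cayley graph of $\mathrm{PSL}_2(\mathbb F_r)$ by $(\log r)^{O(1)}$. The same bound follows for $G$ and $G^*$. A vertex-transitive graph has Cheeger constant at least a constant times its inverse diameter [21]. Cheeger's inequality then gives $g\ge(\log r)^{-O(1)}$. Thus $g^{-1}\log n$ is at most polynomial in $R$, and Eq. (2) holds.
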